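\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title[Symmetry breaking for the barycentric isoperimetric inequality]{Optimal sets for the barycentric isoperimetric inequality lose their symmetry at diameter $2+2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Croce and A. Henrot recently studied the planar sets of area $\pi$ and diameter at most $D$ that minimize $\delta/\lambda_0^2$, where $\delta$ is the isoperimetric deficit and $\lambda_0$ the barycentric asymmetry. They found that, for large $D$, the free boundary of these sets contains no circular arc. We ask at which diameter this behaviour begins, and show that it begins exactly at $D_c=2+2\sqrt2$. For $D=D_c$ the minimum is $(\sqrt2-1)/4$ and the only optimal set is a pair of equal disks. On an interval to the left of $D_c$ the optimal set is unique and explicit: it has two congruent components, each bounded by four circular arcs. For every $D>D_c$ optimal sets exist and none is centrally symmetric. In the setting of Croce and Henrot, the circular arcs disappear for all these diameters.
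\end{abstract}
\maketitle

\section{Introduction}

A quantitative isoperimetric inequality bounds the distance from a set to a ball by its excess of perimeter. Sharp exponents are known for many such inequalities, but best constants and optimal sets are known for very few. For a bounded set $K\subset\R^2$ of area $\pi$, the isoperimetric deficit and the barycentric asymmetry are
$$
\delta(K)=\frac{P(K)}{2\pi}-1,\qquad \lambda_0(K)=\frac{|K\Delta B_K|}{\pi},
$$
where $B_K$ is the unit disk centered at the barycenter of $K$. Both are extended to other areas by scale invariance. If $K$ is not a disk, we put
$$
J(K)=\frac{\delta(K)}{\lambda_0(K)^2}.
$$

Using the best possible disk instead of $B_K$ gives the Fraenkel asymmetry, for which the sharp exponent was found in \cite{FMP}. The optimal convex planar set is then a stadium \cite{Ca,AFN}, and the candidate proposed in \cite{CL2,BCH1} among all planar sets is also bounded by circular arcs.

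The barycentric asymmetry goes back to Fuglede \cite{Fu2}, who bounded $J$ from below on convex sets. Bianchini, Croce and Henrot \cite{BCH2} did the same for connected planar sets. In that class, Gambicchia, Pratelli and Torres-Latorre \cite{GPT} have recently shown that a minimizer exists and is simply connected. There is no positive lower bound on all sets, but Gambicchia and Pratelli \cite{GP} proved one that depends only on the diameter. This leads to the problems
\begin{align}
&\min\{J(K):\ |K|=\pi,\ \diam K\le D\},\tag{$A_D$}\\
&\min\{J(K):\ |K|=\pi,\ K\text{ lies in some disk of diameter }D\}.\tag{$B_D$}
\end{align}
Croce and Henrot \cite{CH} state the first problem and carry out their analysis inside an enclosing disk, that is, for the second. They obtain existence for $D\ge10$. For $D$ above an unspecified threshold, they show that an optimal set has two components and that its free boundary contains no arc of a circle. By \emph{free boundary} we mean the part of the boundary lying neither on the enclosing circle nor on $\partial B_K$.

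In view of the examples above, it is natural to ask whether the absence of circular arcs belongs to the functional $J$ or only to large diameters, and in the second case where it begins. The answer comes from a set that appears in \cite{CH} as a first rough competitor. Put
$$
D_c=2+2\sqrt2,\qquad J_c=\frac{\sqrt2-1}{4},\qquad r_c=\frac1{\sqrt2},
$$
and let $K_c$ be the union of the two disks of radius $r_c$ centered at $(\pm(1+r_c),0)$. Both are tangent to the barycentric disk. We have $\diam K_c=D_c$ and $J(K_c)=J_c$. Our results are the following.

\begin{theo}\label{sharp}
Every planar set $K$ with $|K|=\pi$ and $\diam K\le 2+2\sqrt2$ satisfies
$$
\delta(K)\ge\frac{\sqrt2-1}{4}\,\lambda_0(K)^2 .
$$
Equality holds if and only if $K$ is a disk or is congruent to $K_c$.
\end{theo}

\begin{theo}\label{main}
There is a number $D_0<D_c$ with the following properties.
\begin{enumerate}
\item For every $D>D_0$, problems $(A_D)$ and $(B_D)$ have a solution.
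\item For $D_0<D<D_c$, the two problems have the same solution, unique up to rigid motions. It is the set $K_D$ of Section \ref{candidate}. It is centrally symmetric and has two components, each bounded by four circular arcs.
\item For every $D>D_c$, each solution of either problem is disconnected and is invariant under no nontrivial rotation.
\item For every $D>D_c$, the free boundary of each solution of $(B_D)$ contains no arc of a circle.
\end{enumerate}
\end{theo}

Thus $(D_c,\infty)$ is the largest half-line on which the theorem of \cite{CH} on circular arcs holds. To our knowledge, neither the minimum nor an optimal set was known for any value of $D$. The number $D_0$ comes from a compactness argument and is not explicit.

Section \ref{prelim} contains two geometric inequalities with explicit constants. The first is a sharp bound for $\lambda_0$ in terms of the perimeter of the convex hull. Theorem \ref{sharp} is proved in Section \ref{critical}. Section \ref{existence} deals with existence and regularity. Sections \ref{below} and \ref{above} treat the diameters below and above $D_c$.

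\section{Preliminaries}\label{prelim}

All sets are bounded and are identified up to null sets, and $P$ is the De Giorgi perimeter. The minimizers we obtain have compact representatives with $C^{1,1}$ boundary, so they also solve the problems posed among compact sets. We write $B(x,r)$ for open disks, $B=B(0,1)$, and
$$
\gamma=\sqrt2-1,\qquad \ell(E)=\frac{P(E)}{2\pi},\qquad \alpha(E)=\frac{\lambda_0(E)}2\in[0,1].
$$
The inequality $J\le J_c$ then reads $\delta\le\gamma\alpha^2$. The outer normal is $n$, and the curvature $\mathcal C$ is positive for disks.

We use the structure theorem of \cite{ACMM}. A planar set of finite perimeter is the disjoint union of at most countably many indecomposable sets, its \emph{components}, whose perimeters add up. Each component is a rectifiable Jordan domain from which at most countably many rectifiable Jordan domains, its \emph{holes}, have been removed. Its perimeter is the total length of these curves. Two components, once their holes are filled, are either nested or disjoint. An indecomposable set $E$ satisfies $P(\conv E)\le P(E)$, with equality only if $E$ is convex (see \cite{FF}).

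If the components of $E$ have areas $\pi R_i^2$, the largest being $\pi R_1^2$, then the isoperimetric inequality gives
\begin{equation}\label{largest}
\frac{|E|}{\pi}\le R_1\sum_i R_i\le R_1\,\ell(E).
\end{equation}

\subsection{The asymmetry and the convex hull}

We need an inequality of P\'olya and Szeg\H o \cite{PS}: every planar convex body $H$ satisfies
\begin{equation}\label{polya}
\min_{x_0}\int_H|x-x_0|^2\,dx\le\frac\pi2\,\ell(H)^4 .
\end{equation}
We recall the argument. After a translation of $H$, the conformal map from the exterior of $B$ onto the exterior of $H$ is $f(\zeta)=a\zeta+O(1/\zeta)$. Here $0<a\le\ell(H)$, because $a$ is the mean of $f'$ on the unit circle. Write $f^2=\sum_{k\le2}a_k\zeta^k$, so that $a_2=a^2$ and $a_1=0$. Green's formula gives $4\int_H|x|^2=\pi\sum k|a_k|^2\le2\pi a^4$.

\begin{prop}\label{hull}
Let $E$ have area $\pi R^2$ and barycenter $g$, and let $\pi y=|B(g,R)\setminus E|$. Then
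$$
\ell(\conv E)^4\ge R^4+3y^2 .
$$
Equality holds for disks and for the annulus $\{R\le|x|\le\sqrt2R\}$.
\end{prop}

\begin{proof}
The two cases of equality are immediate. To prove the inequality, assume $R=1$ and $g=0$. Put
$$
H=\conv E,\quad Z=(H\cap B)\setminus E,\quad G=E\cup Z,\quad \pi\eta=|Z|,\quad \pi M=\Big|\int_Zx\,dx\Big| .
$$
Then $0\le\eta\le y\le1$. Since $G\subset H$ and $|\int_Gx\,dx|=\pi M$, the parallel axis theorem and \eqref{polya} give
\begin{equation}\label{upper}
\frac1\pi\int_G|x|^2\le\frac{\ell(H)^4}2+\frac{M^2}{1+\eta}.
\end{equation}

Let $\vartheta$ be the fraction of $\partial B$ that lies in $H$. The set $H$ is star-shaped about $0$. So $G\setminus B$, of area $\pi y$, occupies at most the fraction $\vartheta$ of each circle centered at $0$. Likewise $B\setminus G=B\setminus H$, of area $\pi(y-\eta)$, occupies at most the fraction $1-\vartheta$. Integrating in the variable $|x|^2$, with the convention $0/0=0$, we find
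$$
\frac1\pi\int_{G\Delta B}\big||x|^2-1\big|\ge\frac{y^2}{2\vartheta}+\frac{(y-\eta)^2}{2(1-\vartheta)}\ge\frac{(2y-\eta)^2}2 .
$$
The left-hand side equals $\frac1\pi\int_G|x|^2-\frac12-\eta$. Comparing with \eqref{upper},
\begin{equation}\label{remainder}
\ell(H)^4-1-3y^2\ge(y-2\eta)^2+2\eta-3\eta^2-\frac{2M^2}{1+\eta}.
\end{equation}

If $A\subset B$ has area $\pi m$, the Cauchy--Schwarz inequality gives
$$
\Big|\frac1\pi\int_Ax\Big|^2\le\frac m\pi\int_A|x|^2\le m^2\Big(1-\frac m2\Big).
$$
For $\eta\le1/2$ take $A=Z$. Then $2M^2\le\eta^2(2-\eta)\le(1+\eta)(2\eta-3\eta^2)$. For $\eta\ge1/2$ take $A=B\setminus Z$. Then
$$
\frac{2M^2}{1+\eta}\le(1-\eta)^2=(2\eta-1)^2+2\eta-3\eta^2,
$$
and $0\le2\eta-1\le2\eta-y$. In both cases the right-hand side of \eqref{remainder} is nonnegative.
\end{proof}

\subsection{A disk around the barycenter}

The next estimate is of Bonnesen type. We prove it by Hurwitz's Fourier method, keeping track of the barycenter.

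\begin{lemma}\label{indisk}
Let $E$ have area $\pi R^2$, barycenter $g$ and deficit $\delta(E)=q^2$, with $q\ge0$.
\begin{enumerate}
\item If $E$ is a Jordan domain and $2.9\,q<1$, then $B(g,R(1-2.9\,q))\subset E$.
\item If $E$ has no holes and lies in a half-plane, then the distance from $g$ to the boundary of the half-plane is at least $R(1-2.9\,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $R=1$ and $0<q<1/2.9$. Write $\ell=1+q^2$.

(1) Parametrize $\partial E$ counterclockwise, at constant speed $\ell$, by $x(t)=\sum c_ke^{ikt}$. Translate so that $c_0=0$. Then $\sum k^2|c_k|^2=\ell^2$ and $\sum k|c_k|^2=1$. Let $\sigma_+^2$ and $\sigma_-^2$ be the sums of $k(k-1)|c_k|^2$ over $k\ge2$ and over $k\le-1$. Thus
$$
\sigma^2:=\sigma_+^2+\sigma_-^2=\ell^2-1.
$$
The sum of $1/(k(k-1))$ over each of the two ranges is $1$, so
\begin{equation}\label{h1}
|x(t)-c_1e^{it}|\le\sqrt2\,\sigma .
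\end{equation}
For $1\le\ell\le1.2$ we have $1+\sqrt{2-\ell^2}\ge2/\ell$, because the difference is concave and is nonnegative at both ends. Hence
\begin{equation}\label{h2}
|c_1|\ge\sqrt{1-\sigma_+^2}=1-\frac{\sigma_+^2}{1+\sqrt{1-\sigma_+^2}}\ge1-\frac\ell2\sigma_+^2 .
\end{equation}

Put $Y=x-\ell n=\sum(1-k)c_ke^{ikt}$. Both $n$ and $Y$ have integral zero on $\partial E$. By the divergence theorem,
$$
2\pi g=\int_{\partial E}\Big((x\cdot n)x-\frac{|x|^2}2n\Big)=\int_{\partial E}\Big((Y\cdot n)Y-\frac{|Y|^2}2n\Big).
$$
The last integrand has norm $|Y|^2/2$. Therefore
\begin{equation}\label{h3}
|g|\le\frac\ell2\sum(k-1)^2|c_k|^2\le\frac\ell2(\sigma_+^2+2\sigma_-^2).
\end{equation}

By \eqref{h1}, the curve winds once around each point of $B(0,|c_1|-\sqrt2\sigma)$. By \eqref{h2} and \eqref{h3}, $E$ thus contains the disk of center $g$ and radius
$$
1-\sqrt2\sigma-\ell\sigma^2=1-q\Big(\sqrt{4+2q^2}+q(1+q^2)(2+q^2)\Big).
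$$
The bracket increases with $q$ and is less than $2.88$ at $q=1/2.9$.

(2) Let the components have areas $\pi R_i^2$, and write $\sum R_i=1+t$, with $t\ge0$. Let $q_1^2$ be the deficit of the largest one. Then $R_1q_1^2\le q^2-t$, and $1/(1+t)\le R_1\le1$ by \eqref{largest}. Apply (1) to this component and discard the nonnegative moments of the others. The distance in question is at least
$$
R_1^3(1-2.9\,q_1)\ge1-3t-2.9\sqrt{q^2-t}\ge1-2.9\,q+t\Big(\frac{2.9}{2q}-3\Big).
$$
The last bracket is positive.
\end{proof}

\section{The critical diameter}\label{critical}

\subsection{The largest component}

Let $K$ have finite perimeter, area $\pi$ and barycenter $0$. As in \cite{CH}, we single out a component $K_1$ of largest area. Let $g$ be its barycenter, let $K'=K\setminus K_1$, and put
$$
|K_1|=\pi R^2,\qquad |K'|=\pi s^2,\qquad \ell_1=\ell(K_1),
$$
$$
\pi y=|B(g,R)\setminus K_1|,\qquad \pi z=|B\setminus B(g,R)| .
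$$
This notation is used again in Sections \ref{existence} and \ref{above}. We have $R^2+s^2=1$. If $s>0$ and $g'$ is the barycenter of $K'$, then $g=s^2(g-g')$. Together with Proposition \ref{hull}, this gives
\begin{equation}\label{basic}
\alpha\le y+z,\qquad \ell_1^4\ge R^4+3y^2,\qquad \delta\ge\ell_1+s-1,\qquad |g|\le s^2\diam K .
\end{equation}

To estimate $z$, cut the two disks by lines parallel to $g$. On each line their half-chords differ by a number $d\in[0,s]$, and the slice of $B\setminus B(g,R)$ has length at most $d+\max(d,|g|)$. The integral of $d$ over the lines is $\pi s^2/2$. Hence
\begin{equation}\label{lens}
z\le s^2+\frac2\pi|g|,\qquad z\le\frac{s^2}2+\frac2\pi\max(s,|g|).
\end{equation}

The next lemma needs no bound on the diameter.

\begin{lemma}\label{offcenter}
If $J(K)\le J_c$, then $0<s\le r_c\le R$ and
\begin{equation}\label{zlow}
\gamma z^2\ge s^2\Big(1-\frac s{1+R}\Big)(1.357-0.391\,s).
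\end{equation}
In particular $g\ne0$. If $s=r_c$, then $K$ consists of two equal disks disjoint from $B$, and $J(K)=J_c$.
\end{lemma}

\begin{proof}
By assumption,
\begin{equation}\label{budget0}
R+s\le\ell_1+\ell(K')\le1+\gamma\alpha^2\le\sqrt2 .
\end{equation}
So $R\ge r_c$ by \eqref{largest}. If $s=r_c$, all the inequalities in \eqref{budget0} are equalities, which proves the last statement.

Suppose $s=0$. Proposition \ref{hull} and the convexity of $t\mapsto(1+\gamma t)^4$ give
$$
\ell(K)^4\ge\ell(\conv K)^4\ge1+3\alpha^2\ge(1+\gamma\alpha^2)^4 .
$$
The last inequality is strict if $0<\alpha<1$. The first is strict if $\alpha=1$, since $K$ is then not convex. This contradicts \eqref{budget0}, so $s>0$.

Since $\ell_1\le\sqrt2-s$, we have
$$
(\ell_1+R)(\ell_1^2+R^2)\le(\sqrt2+1-s)(3-2\sqrt2s)=\frac3\gamma(1-\beta),
$$
where
$$
\beta=1-(1-\gamma s)\Big(1-\frac{2\sqrt2}3s\Big)\in(0,1),\qquad \beta\ge s(1.357-0.391\,s).
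$$
By \eqref{basic}, $\ell_1-R\ge\gamma y^2/(1-\beta)$. Therefore
$$
\frac{y^2}{1-\beta}+\frac{R+s-1}\gamma\le\frac\delta\gamma\le\alpha^2\le(y+z)^2\le\frac{y^2}{1-\beta}+\frac{z^2}\beta .
$$
As $R+s-1=s-s^2/(1+R)$, this is \eqref{zlow}.

Finally, the right-hand side of \eqref{zlow} exceeds $s^2/2$. If $g=0$, the left-hand side is $\gamma s^4<s^2/2$. So $g\ne0$.
\end{proof}

\begin{cor}\label{symmetric}
Let $K$ be a set of any diameter, other than a disk, that is invariant under a nontrivial rotation. Then $J(K)\ge J_c$.
\end{cor}

\begin{proof}
If $J(K)<J_c$, then $R>r_c$ by Lemma \ref{offcenter}. So $K_1$ is the only largest component and is invariant as well. This forces $g=0$, which the lemma excludes.
\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

Let $K$ have area $\pi$ and barycenter $0$, with $\diam K\le D_c$ and $J(K)\le J_c$. We must show that $K$ is congruent to $K_c$.

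It is enough to prove that $s=r_c$. Indeed, $K$ then consists of two disks of radius $r_c$ centered at $\pm g$, with $|g|\ge1+r_c$, and the bound on the diameter forces $|g|=1+r_c$.

The idea is as follows. Making the two parts unequal saves perimeter, but it draws the barycenter towards $K_1$. Then $K_1$ must either be deformed or overlap $B$, and both cost more than was saved.

\medskip\noindent
\textbf{Step 1: $s^2>0.17$.}
Otherwise \eqref{zlow} gives $\gamma z^2\ge0.784\cdot1.195\,s^2$, so that $z\ge1.5\,s$. By \eqref{basic} and the first bound in \eqref{lens}, $z\le4.08\,s^2$. Hence $s>0.36$, and so $s<D_cs^2$. The second bound in \eqref{lens} now gives $z\le3.58\,s^2$. Thus $s^2\ge(1.5/3.58)^2>0.175$, a contradiction.

\medskip\noindent
\textbf{Step 2: if $K$ has no holes, then $s=r_c$.}
Assume $0.17<s^2<1/2$. Put
$$
T=R+s,\qquad e=R-s,\qquad \xi=\sqrt2-T=\frac{e^2}{\sqrt2+T}.
$$
As $s$ grows, $T$ increases and $e$ decreases. In particular $0<\xi<0.091$.

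Let $q_1^2$ and $q_2^2$ be the deficits of $K_1$ and $K'$, and let $v=1-\alpha=|K\cap B|/\pi$. By \eqref{budget0},
$$
Rq_1^2+sq_2^2+\gamma v(2-v)\le\xi.
$$
It follows that $v<0.12$, and then that
\begin{equation}\label{budget}
Rq_1^2+sq_2^2+\frac v{1.3}\le\xi .
\end{equation}

Let $\varrho=R(1-2.9\,q_1)$ and $p=1+\varrho-|g|$. If both are positive, then $K_1\supset B(g,\varrho)$ by Lemma \ref{indisk}(1), and $B(g,\varrho)\cap B$ contains a disk of radius $\min(\varrho,p/2)$. So in every case
$$
\varrho\le\sqrt v\qquad\text{or}\qquad p\le2\sqrt v .
$$

Suppose $\varrho\le\sqrt v$. Then $R\le2.9Rq_1+\sqrt v$. The Cauchy--Schwarz inequality and \eqref{budget} give
$$
\frac{\sqrt2+T}{(1-s/R)^2}=\frac{R^2}\xi\le8.41R+1.3 .
$$
The left-hand side increases with $s$ and the right-hand side decreases. At $s^2=0.17$ the first exceeds $9.1$ and the second is less than $9$. This is a contradiction.

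Suppose $p\le2\sqrt v$. The width of $K$ in the direction $g-g'$ is at most $D_c$. Applying Lemma \ref{indisk}(2) to $K_1$ and to $K'$, we get
$$
|g|=s^2|g-g'|\le s^2\big(D_c-\varrho-s(1-2.9\,q_2)\big).
$$
Consequently
$$
p_0:=1+R-s^2(D_c-T)\le2.9\big((1+s^2)Rq_1+s^3q_2\big)+2\sqrt v .
$$
From $R=(T+e)/2$ and $s^2=(1-eT)/2$ we find
$$
p_0=\frac e2\big(1+T(D_c-T)\big)-\xi>0.
$$
The Cauchy--Schwarz inequality and \eqref{budget} now give $F(s)\le G(s)$, where
\begin{align*}
F(s)&=\frac{p_0^2}\xi=(\sqrt2+T)\Big(\frac{1+T(D_c-T)}2-\frac e{\sqrt2+T}\Big)^2,\\
G(s)&=8.41\big((1+s^2)^2\sqrt{1-s^2}+s^5\big)+5.2 .
\end{align*}
Both functions increase on $[\sqrt{0.17},r_c]$. For $F$ this holds because $T<D_c/2$. For $G$ it holds because $(1+u)^2\sqrt{1-u}$ increases for $0\le u\le3/5$. However,
$$
F(\sqrt{0.17})>19>17>G(1/2),\qquad F(1/2)>20.7>20.1>G(r_c).
$$
So $F>G$ on the whole interval, again a contradiction.

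\medskip\noindent
\textbf{Step 3: $K$ has no holes.}
We fill the holes; a similar comparison is made in \cite[Lemma 4.1]{GPT}. Let $\widetilde K$ be the resulting set, with $|\widetilde K\setminus K|=\pi h^2$, and suppose $h>0$. The boundaries of the holes have total length at least $2\pi h$. The outer boundaries of the components have total length at least $P(\widetilde K)$, and also at least $2\pi(R+s)$. With Step 1, this gives
$$
\delta(\widetilde K)\le\delta(K)-h,\qquad h\le\sqrt2-R-s<0.1 .
$$
The barycenter $\widetilde g$ of $\widetilde K$ satisfies $|\widetilde g|\le D_ch^2$. Writing $\widetilde\alpha=\alpha(\widetilde K)$, we have
$$
\pi(1+h^2)\widetilde\alpha\ge|B(\widetilde g,1)\setminus\widetilde K|\ge\pi\alpha-2|\widetilde g|-\pi h^2 .
$$
Thus $\alpha\le\widetilde\alpha+6h^2$, and
$$
\delta(\widetilde K)\le\gamma\alpha^2-h\le\gamma\widetilde\alpha^2+12\gamma h^2-h<\gamma\widetilde\alpha^2 .
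$$
Once rescaled to area $\pi$, the set $\widetilde K$ has no holes, has diameter less than $D_c$, and satisfies $J<J_c$. Steps 1 and 2 and Lemma \ref{offcenter} show that no such set exists. \qed

\section{Existence and regularity}\label{existence}

For sequences that converge to a disk, the lower bound for $J$ obtained in \cite{CH} is $0.0885$, which is less than $J_c\simeq0.1036$. Proposition \ref{hull} raises it to $3/16$.

\begin{lemma}\label{compact}
Let $K^j$ be sets of area $\pi$, barycenter $0$ and uniformly bounded diameter, with $\limsup J(K^j)<3/16$. Then a subsequence converges in $L^1$ to a set $K$ which is not a disk, and $J(K)\le\liminf J(K^j)$. In particular, each of the problems $(A_D)$ and $(B_D)$ has a solution if its infimum is less than $3/16$.
\end{lemma}

\begin{proof}
The perimeters are bounded, so we can extract a subsequence that realizes the lower limit and converges in $L^1$. Both constraints pass to the limit, $\alpha$ is continuous and $\delta$ is lower semicontinuous. It remains to exclude that the limit is a disk.

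In that case $\alpha\to0$, and hence $\delta\to0$. By \eqref{largest}, $R\to1$. By \eqref{basic} and \eqref{lens},
$$
s=O(\delta),\qquad z=O(\delta^2),\qquad 3y^2\le\ell_1^4-R^4\le(4+o(1))\delta .
$$
So $\alpha^2\le(4/3+o(1))\delta$, that is, $J\ge3/16-o(1)$. This is a contradiction.
\end{proof}

Following \cite{CL2,CH}, we call $E$ a \emph{strong $\Lambda$-minimizer at scale $r_0$} if $P(E)\le P(F)+\Lambda|E\Delta F|$ whenever $E\Delta F$ is compactly contained in a disk of radius $r_0$. We use two standard facts (see \cite{Maggi,CL1,CL2}).
\begin{itemize}
\item The boundary of such a planar set is a finite union of disjoint $C^{1,1}$ Jordan curves.
\item If a sequence of such sets, with fixed $\Lambda$ and $r_0$, converges in $L^1$ to a smooth bounded set $E$, then their boundaries are eventually normal graphs over $\partial E$ of functions that tend to $0$ in $C^1$.
\end{itemize}

\begin{lemma}\label{regular}
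Let $K^j$ be solutions of $(A_{D_j})$ or $(B_{D_j})$, with $D_j$ bounded, which converge in $L^1$ to a nonconvex set $K$. For large $j$ they are strong $\Lambda$-minimizers, with $\Lambda$ and $r_0$ independent of $j$. In particular, every nonconvex solution has $C^{1,1}$ boundary.
\end{lemma}

\begin{proof}
We use the classical volume-fixing variations. Since $K$ is not convex, its reduced boundary has positive length in the interior of $\conv K$. Choose two disjoint closed disks in this interior, and smooth vector fields $X_1,X_2$ supported in them, with $\int_K\operatorname{div}X_i=1$. For large $j$ both disks lie in $H_j=\conv K^j$. Take $r_0$ so small that every disk of radius $r_0$ misses one of them.

Let $F\Delta K^j$ be compactly contained in a disk of radius $r_0$, and put $m=|F\Delta K^j|$. Replacing $F$ by $F\cap H_j$ increases neither $P(F)$ nor $m$, so we assume $F\subset H_j$. Choose $i$ so that $F=K^j$ near the support of $X_i$. If $r_0$ is small enough, there is $t=O(m)$ such that $F'=(I+tX_i)(F)$ has area $\pi$. Moreover $P(F')\le P(F)+Cm$ and $|F'\Delta K^j|\le Cm$.

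The set $F'$ lies in $H_j$, so it satisfies the constraint. Among subsets of area $\pi$ of a fixed disk, $\alpha$ is Lipschitz for the $L^1$ distance. Hence
$$
\delta(F')\ge4J(K^j)\alpha(F')^2\ge\delta(K^j)-Cm .
$$
The constants are uniform, since $J(K^j)$ is bounded: we have $\liminf D_j\ge\diam K>2$, so a fixed ellipse is admissible for large $j$. We conclude that $P(K^j)\le P(F)+\Lambda m$.
\end{proof}

\section{Below the critical diameter}\label{below}

\subsection{The sets $K_D$}\label{candidate}

Identify $\R^2$ with $\mathbb C$. Let $\theta\ge0$ be small, let $r$ be close to $r_c$, and let $\kappa$ be close to $\kappa_c=4-3\sqrt2\in(-1,0)$. Put
$$
\omega=\arcsin(\kappa\sin\theta),\qquad c=e^{i\theta}+re^{-i\omega},\qquad \psi=\arg c,\qquad \rho=|c|+r .
$$
Let $E_0$ be the domain, symmetric about the real axis, whose upper boundary consists of the following arcs, joined tangentially:
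\begin{itemize}
\item the arc of the circle $|x|=\rho$ from $\rho$ to $\rho e^{i\psi}$;
\item the counterclockwise arc of center $c$ and radius $r$ from $\rho e^{i\psi}$ to $e^{i\theta}$;
\item the arc of curvature $\kappa$ from $e^{i\theta}$ to the real axis, which it meets orthogonally.
\end{itemize}
So $E_0$ is a disk that is slightly flattened on its right and slightly dented on its left. Its boundary consists of four circular arcs.

The third arc lies in $\overline B$, because $-1<\kappa<0$. Along the second arc the normal angle goes from $\psi$ to $\pi-\omega$. We have $\pi-\omega<\pi+\psi$ for $\theta>0$, since $|c|\sin(\psi+\omega)=\sin(\theta+\omega)>0$. So $|x|$ decreases from $\rho$ to $1$ along this arc.

With $S=\kappa^{-2}(\omega-\sin\omega\cos\omega)-\sin\theta\cos\theta$, integration along the arcs gives
\begin{align*}
P(E_0)&=2\big(\rho\psi+r(\pi-\omega-\psi)+\omega/\kappa\big),\\
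|E_0|&=\rho^2\psi+r^2(\pi-\omega-\psi)+r\sin(\theta+\omega)+S,\\
|E_0\cap B|&=\theta+S .
\end{align*}
We impose the two equations
\begin{equation}\label{system}
|E_0|=\frac\pi2,\qquad \frac1r-\kappa=\frac{4\,(P(E_0)-\pi)}{\pi-2|E_0\cap B|}.
\end{equation}
The second says that the curvature of $E_0\cup(-E_0)$ jumps by $4\delta/\alpha$ across $\partial B$. This is the jump required by the optimality condition of \cite{BCH2,CH}.

At $\theta=0$ the system reads $\pi r^2=\pi/2$ and $\kappa=1/r-4(2r-1)$. It has the nondegenerate solution $(r_c,\kappa_c)$. By the implicit function theorem, \eqref{system} determines $r$ and $\kappa$ as analytic functions of small $\theta$.

At $\theta=0$ we have $\partial_\theta\psi=(1-r\kappa)/(1+r)$, and hence $\partial_\theta|E_0|=4r(1-r\kappa)$. Also $\partial_r|E_0|=2\pi r$ and $\rho=1+2r+O(\theta^2)$. So $D=2\rho$ satisfies
$$
D(0)=D_c,\qquad D'(0)=4r'(0)=-\frac8\pi(1-r_c\kappa_c)<0 .
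$$
Each $D<D_c$ close to $D_c$ therefore corresponds to one small $\theta>0$. We define
$$
K_D=E_0\cup(-E_0).
$$
This set is admissible for both problems, and $J(K_D)\to J_c$ as $D\to D_c$.

\subsection{Optimality and uniqueness}

The proof uses the quadratic form of Fuglede \cite{Fu1} on $2\pi$-periodic $H^1$ functions,
$$
Q(w)=\int_0^{2\pi}(w'^2-w^2)\,d\phi .
$$
For a pair of disks the second variation of the perimeter is not positive, since area can pass from one disk to the other. The contacts and the barycenter remove this instability.

\begin{lemma}\label{cone}
Let $w_1,w_2$ satisfy $Q(w_1)+Q(w_2)\le0$ and
\begin{gather}
\int(w_1+w_2)=0,\qquad \int(w_1-w_2)(1+r_c+r_c\cos\phi)=0,\qquad \int w_i\sin\phi=0,\label{linear}\\
w_1(0)+w_2(0)\le0,\qquad w_1(\pi)\le0,\qquad w_2(\pi)\le0 .\label{signs}
\end{gather}
Then $w_1=w_2=0$.
\end{lemma}

\begin{proof}
Write $w_i=a_i+b_i\cos\phi+v_i$, where $v_i$ has only frequencies $k\ge2$. Exchanging the indices if necessary, \eqref{linear} gives $a_1=-a_2=a\ge0$ and $b_2-b_1=4(1+\sqrt2)a$. The hypothesis on $Q$ becomes
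$$
Q(v_1)+Q(v_2)\le4\pi a^2.
$$
Since $\sum_{k\ge2}(k^2-1)^{-1}=3/4$, we also have $\|v_i\|_\infty^2\le\frac3{4\pi}Q(v_i)$. The inequality $2w_1(\pi)+w_1(0)+w_2(0)\le0$ now yields
$$
(6+4\sqrt2)a\le3\|v_1\|_\infty+\|v_2\|_\infty\le\sqrt{30}\,a .
$$
Hence $a=0$, $v_1=v_2=0$ and $b_1=b_2$. Then \eqref{signs} gives $b_1=b_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
For $D<D_c$ close to $D_c$ we have $J(K_D)<3/16$, so $(A_D)$ has a solution by Lemma \ref{compact}. It suffices to show that every solution is congruent to $K_D$. The statement for $(B_D)$ then follows, since its admissible class is smaller and contains $K_D$.

Suppose that, along a sequence $D\uparrow D_c$, there are solutions $K$ not congruent to $K_D$. We omit the index of the sequence.

\medskip\noindent
\textbf{Step 1: radial graphs.}
Place the barycenter of $K$ at $0$. By Lemma \ref{compact} and Theorem \ref{sharp}, we may assume that $K\to K_c$ in $L^1$. By Lemma \ref{regular}, $K=E_1\cup(-E_2)$, where
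$$
E_i=\{1+r_c+te^{i\phi}:\ 0\le t\le f_i(\phi)\},\qquad f_i\to r_c\ \text{ in }C^1 .
$$
The set $E_0$ has the same form, with a $C^{1,1}$ function $f_0$ that tends to $r_c$ in $C^1$.

The barycenter condition reads $\int_{E_1}x=\int_{E_2}x$. After a rotation by an angle that tends to $0$, this common vector is horizontal. For $i=1,2$ put
$$
u_i=f_i-f_0,\qquad \varepsilon^2=\|u_1\|_{H^1}^2+\|u_2\|_{H^1}^2>0.
$$
Then $\varepsilon\to0$. Along a subsequence, $u_i/\varepsilon\to w_i$ weakly in $H^1$ and uniformly. Linearizing the conditions on the area and on the moments shows that $w_1,w_2$ satisfy \eqref{linear}.

Let $\Gamma\ni0$ be the interval of angles $\phi$ that corresponds to $\partial E_0\cap\{|x|=\rho\}$. For $\phi\in\Gamma$, let $x$ be the corresponding point of $\partial E_0$. The points $x+u_1e^{i\phi}$ and $-x-u_2e^{i\phi}$ belong to $K$, so their distance is at most $D=2|x|$. Since $x\cdot e^{i\phi}>0$, it follows that
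\begin{equation}\label{wall}
u_1+u_2\le0\quad\text{on }\Gamma .
\end{equation}
In particular $w_1(0)+w_2(0)\le0$.

\medskip\noindent
\textbf{Step 2: expansion of the functional.}
Put
$$
\tau=\frac1r-\kappa=16J(K_D)\alpha(K_D),\qquad V=|K\cap B|-|K_D\cap B|,
$$
where the equality for $\tau$ is \eqref{system}. Note that $\tau\to4\gamma>0$. We have $\alpha(K)=\alpha(K_D)-V/\pi$. The inequality $J(K)\le J(K_D)$ can thus be written as
\begin{equation}\label{compare}
P(K)-P(K_D)+\tau V\le\frac8\pi J(K_D)\,V^2 .
\end{equation}

Fix a small interval $U$ around $\pi$. For $\phi\in U$, let $d(\phi)$ be the distance from $1+r_c$ to $\partial B$ along the ray of direction $e^{i\phi}$. The function $d$ is smooth, with $d(\pi)=r_c$ and $d'(\pi)=0$. We have
$$
|E_i\cap B|=\frac12\int_U(f_i^2-d^2)_+\,d\phi,\qquad i=0,1,2 .
$$
The supports of the integrands shrink to the point $\pi$, and $\|u_i\|_\infty=O(\varepsilon)$. So $V=o(\varepsilon)$.

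The set $I=\{\phi\in U:f_0>d\}$ is the interval that corresponds to the dent. Since $f_i^2-f_0^2\ge2f_0u_i$,
\begin{equation}\label{volume}
V\ge\int_If_0(u_1+u_2)+N_1+N_2,\qquad N_i=\frac12\int_{U\setminus I}(f_i^2-d^2)_+ .
\end{equation}

Next we expand
$$
P(E_i)-\frac{|E_i|}r=\int\Big(\sqrt{f_i^2+f_i'^2}-\frac{f_i^2}{2r}\Big)d\phi
$$
around $f_0$. The linear term is $\int(\mathcal C_0-1/r)f_0u_i$, where $\mathcal C_0$ is the curvature of $\partial E_0$. By the $C^1$ convergence, the remainder is $Q(u_i)/(2r_c)+o(\varepsilon^2)$. Summing over $i=1,2$ and using $|K|=|K_D|$, we obtain
\begin{align*}
P(K)-P(K_D)={}&-\Big(\frac1r-\frac1\rho\Big)\int_\Gamma f_0(u_1+u_2)-\tau\int_If_0(u_1+u_2)\\
&+\frac{Q(u_1)+Q(u_2)}{2r_c}+o(\varepsilon^2).
\end{align*}
The first term on the right is nonnegative by \eqref{wall}. With \eqref{compare} and \eqref{volume} we arrive at
\begin{equation}\label{final}
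\frac{Q(u_1)+Q(u_2)}{2r_c}+\tau(N_1+N_2)\le o(\varepsilon^2).
\end{equation}

\medskip\noindent
\textbf{Step 3: conclusion.}
From \eqref{final} we get $Q(w_1)+Q(w_2)\le0$ and $N_i=O(\varepsilon^2)$.

Suppose $w_i(\pi)>0$. Fix $L>0$ and consider an interval of length $L\varepsilon$ in $U\setminus I$, adjacent to $I$. The function $f_0-d$ vanishes at its endpoint on $\partial I$ and has derivative $o(1)$ on it. So $f_i-d=(w_i(\pi)+o(1))\varepsilon$ on this interval, and
$$
\liminf\frac{N_i}{\varepsilon^2}\ge r_cL\,w_i(\pi).
$$
This is impossible for large $L$. Hence \eqref{signs} holds, and Lemma \ref{cone} gives $w_1=w_2=0$. But then $(Q(u_1)+Q(u_2))/\varepsilon^2\to1$, which contradicts \eqref{final}.
\end{proof}

\section{Above the critical diameter}\label{above}

\subsection{Loss of symmetry}

\begin{proof}[Proof of Theorem \ref{main}(1) and (3)]
Existence for $D_0<D\le D_c$ has been proved above. Let $D>D_c$. Move the two disks of $K_c$ slightly apart. Then make their radii slightly different, keeping the total area. If the second change is small enough, the new set lies in a disk of diameter $D$ and still misses its barycentric disk. It has $\alpha=1$ and $\delta<\gamma$.

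So both infima are less than $J_c$, and they are attained by Lemma \ref{compact}. Every solution is disconnected by Lemma \ref{offcenter}, and has no rotational symmetry by Corollary \ref{symmetric}.
\end{proof}

\begin{rem}
By Lemmas \ref{compact} and \ref{regular} and Theorem \ref{sharp}, the solutions converge to $K_c$ in $C^1$, up to rigid motions, as $D\downarrow D_c$. So for $D$ slightly above $D_c$ they have exactly two components. These have different areas, by Lemma \ref{offcenter}.
\end{rem}

\subsection{Loss of the circular arcs}

\begin{proof}[Proof of Theorem \ref{main}(4)]
Let $K$ solve $(B_D)$, with $D>D_c$ and barycenter $0$. Let $\Omega$ be a closed disk of diameter $D$ that contains $K$, and let $x_\Omega$ be its center. We know that $\partial K$ is $C^{1,1}$, that $K$ is disconnected, and that
$$
P(K)<2\sqrt2\pi,\qquad R>r_c,\qquad 0<\tau:=\frac{4\delta}\alpha<4\gamma .
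$$
Suppose that the free boundary contains a circular arc $\Sigma$. Let $k$ be the constant value of $\mathcal C+\tau\chi_B$ on $\Sigma$. We will show that $g=0$, contrary to Lemma \ref{offcenter}.

\medskip\noindent
\textbf{Step 1: the optimality condition.}
We use the following one-sided form of the condition in \cite{CH}. Let $X$ be a smooth vector field with compact support in $\R^2\setminus\partial B$. Assume that, for small $t>0$, the set $(I+tX)(K)$ lies in a translate of $\Omega$ by a vector $O(t)$. Then
\begin{equation}\label{variation}
\int_{\partial K}(\mathcal C+\tau\chi_B-k)\,X\cdot n\ge0 .
\end{equation}
Indeed, the constant $1$ and the two coordinates are linearly independent on $\Sigma$. By the implicit function theorem, we can restore the area and the barycenter by a deformation of size $O(t)$ supported near a compact subarc of $\Sigma$. This respects the constraint, and it does not change the integral in \eqref{variation}. When area and barycenter are fixed, the derivative of $J$ is that of $P(K)+\tau|K\cap B|$, divided by $8\pi\alpha^2$. This proves \eqref{variation}.

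In particular, $\mathcal C=k-\tau\chi_B$ on the whole free boundary. On the rest of $\partial K$ we have $|\mathcal C|\le1$ almost everywhere. The outer boundaries of two components have total curvature $4\pi$ and total length less than $2\sqrt2\pi$. So $\mathcal C>\sqrt2$ on a set of positive length. Therefore $k>\sqrt2$, and
$$
r:=1/k<r_c .
$$
Also $k-\tau>\sqrt2-4\gamma>-1$, so $\mathcal C\ge-1$ almost everywhere. The boundary of a hole would then have length at least $2\pi$, giving $P(K)\ge4\pi$. Hence $K$ has no holes.

\medskip\noindent
\textbf{Step 2: the enclosing circle does not constrain $K_1$.}
Let $\mathbf e$ be a unit vector with $x_\Omega=|x_\Omega|\mathbf e$. The set
$$
W=\{x\in\partial\Omega:\ |x|>1+2r\}
$$
is connected and open in $\partial\Omega$. Since $1+2r<D_c/2<D/2$, it contains the closed half-circle on which $(x-x_\Omega)\cdot\mathbf e\ge0$.

Let $E$ be a component of $K$ that meets $W$. It does not contain $W$, for otherwise $P(E)\ge2D>2\sqrt2\pi$. So some arc of $W\setminus E$ has an endpoint $x_0\in W\cap E$. At $x_0$ the curve $\partial E$ leaves $\partial\Omega$ along an internally tangent circle of radius $r$. This circle misses $\overline B$ and meets $\partial\Omega$ only at $x_0$, so $\partial E$ follows all of it. Thus every component that meets $W$ is a disk of radius $r$ disjoint from $\overline B$. Since $R>r$, $K_1$ is not one of them.

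The other components touch $\partial\Omega$ only in a compact subset of the open half-circle $(x-x_\Omega)\cdot\mathbf e<0$. Let $Y$ be a smooth compactly supported field, equal to $\mathbf e$ near the disks just found, and zero near $\overline B$ and near the other components. Let $X$ be any smooth field whose compact support misses $\partial B$ and $K\setminus K_1$. For $L$ large and $t>0$ small,
$$
\big(I+t(\pm X-LY)\big)(K)\subset\Omega-tL\mathbf e .
$$
The field $Y$ contributes nothing to \eqref{variation}. We conclude that
\begin{equation}\label{curvature}
\mathcal C=k-\tau\chi_B\quad\text{on all of }\partial K_1\setminus\partial B .
\end{equation}

\medskip\noindent
\textbf{Step 3: periodicity.}
We finish with the periodicity argument of \cite{BCH1}, also used in \cite{CH}. The component $K_1$ is not contained in $\overline B$. Otherwise $\alpha\le s^2$, and
$$
s/2\le R+s-1\le\delta\le\gamma s^4,
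$$
which is absurd.

So $\partial K_1$ contains an arc of radius $r$ outside $\overline B$. This arc does not close up to a full circle, because $R>r$. It therefore meets $\partial B$ transversally at two distinct points. By \eqref{curvature}, the curve continues with arcs of curvature $k-\tau$ and $k$ alternately. Each of these is symmetric about a line through $0$, so all crossings of $\partial B$ occur at the same angle. Hence $\partial K_1$ is invariant under the rotation about $0$ that takes one exit point from $B$ to the next.

If this rotation were the identity, $\partial K_1$ would consist of two arcs of different curvatures, tangent at two distinct points. That is impossible. So $K_1$ is invariant under a nontrivial rotation about $0$, and $g=0$.
\end{proof}

\section{Perspectives}

The following questions are left open.
\begin{description}
\item[The symmetric range] How far below $D_c$ does $K_D$ remain optimal? The system \eqref{system} makes sense well beyond small $\theta$, but our proof gives no value for $D_0$.
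\item[Holes] The annulus $\{1\le|x|\le\sqrt2\}$ is extremal in Proposition \ref{hull}. It has $J=\sqrt2/4\simeq0.354$, less than the value $0.406$ of the best stadium. Is it optimal for $D=2\sqrt2$?
\item[The two constraints] Problems $(A_D)$ and $(B_D)$ have the same solution for $D_0<D\le D_c$. We do not know whether they separate immediately afterwards. Our proof of Theorem \ref{main}(4) uses the enclosing disk and does not cover $(A_D)$.
\item[Higher dimensions] In $\R^N$, take two equal balls tangent to their barycentric ball, and transfer a volume $\varepsilon$ from one to the other at fixed diameter. The deficit drops by an amount of order $\varepsilon^2$, while the overlap with the barycentric ball is $O(\varepsilon^{(N+1)/2})$. So the analogue of Theorem \ref{sharp} fails for $N\ge4$. Is there still a range of diameters in which the optimal set has two congruent components?
\end{description}

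\end{document}
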